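\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\hA}{\widehat A}
\newcommand{\hB}{\widehat{\mathcal B}}
\newcommand{\hG}{\widehat G}
\newcommand{\hJ}{\widehat J}
\newcommand{\hS}{\widehat{\mathcal S}}
\newcommand{\hT}{\widehat T}
\newcommand{\hSig}{\widehat\Sigma}
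\newcommand{\bg}{\mathbf g}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\title{A Discrepancy Principle for Random Feature Methods\\ with an Optimal Number of Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider how to choose, from the training sample alone, both the stopping time of a spectral regularization method and the number $M$ of random features. Nguyen and M\"ucke recently obtained the minimax rate $n^{-2r/(2r+b)}$ for such a rule, for smoothness $r\ge1/2$ and capacity $b$. Their thresholds depend on the unknown parameters, and their rule draws at least of order $n^{2r/(2r+b)}$ features. We select $M$ by a new test on the smoothed residual, with explicit thresholds. The resulting estimator satisfies an oracle inequality relative to the exact kernel, without source or capacity conditions. It attains the minimax rate in the well-specified case and in the misspecified range $2r+b>1$. When asked to adapt to all $r\ge r_0$, it draws $O(n^\gamma\log^2n)$ features on problems of exact order $(r,b)$, where
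\[
\gamma=\max\Bigl\{\frac1{2r_0+b},\ \frac{1+b(2r-1)}{2r+b},\ \frac{2r+b-1}{2r+b}\Bigr\}.
\]
For $r_0=1/2$ this saves a power of $n$ for every $r>1/2$ and $0<b<1$. We prove that no adaptive procedure that accesses the kernel by sampling features has a smaller exponent. In particular, adaptation can require polynomially more features than learning with known smoothness.
\end{abstract}

\section{Introduction}

An iterative method trained on random features has two tuning parameters. The stopping time protects against overfitting, and the number $M$ of features determines the cost. Good values of both depend on the smoothness $r$ of the target and the capacity $b$ of the kernel, which are unknown. The choice of $M$ has an additional difficulty. To save computation, one must decide that further features would not help without having drawn them.

\paragraph{Validation and balancing schemes.}
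Hold-out \citep{CY10} and Lepskii's principle \citep{BMM19} select the regularization parameter of a kernel method adaptively. For ridge regression with random features, \citet{WCW26} compare neighboring estimators and reach the optimal rate up to logarithms for $r\le1$ and $2r+b>1$. There, $M$ is an input that is assumed to be large enough. \citet{YEL23} use the bootstrap to estimate the error caused by random Fourier features.

\paragraph{Discrepancy principle.}
Discrepancy rules stop when the residual is as small as the noise. \citet{BHR18} determined the limits of such sequential rules in the sequence model. Smoothing the residual, an idea of \citet{BM12}, gives adaptation over ranges of $r$ in kernel regression \citep{CW21}. The work closest to ours is \citet{NM26b}. They test many smoothing levels at once and enlarge $M$ until $(\log n)/M$ falls below the estimated variance. For $r\ge1/2$, their main theorem bounds the squared error by $Cn^{-2r/(2r+b)}\log^4(1/\delta)$ with probability $1-\delta$. The thresholds in that theorem depend on $r$, $b$ and the radius of the source condition. Their exit test forces $M\gtrsim n^{2r/(2r+b)}\log n$, which approaches $n$ for smooth targets.

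\paragraph{A priori numbers of features.}
If $r\in[1/2,1]$ and $b$ are known, then $n^{(1+b(2r-1))/(2r+b)}\log n$ features suffice for ridge regression \citep{RR17}. \citet{NM26a} treat general spectral methods for $2r+b>1$ and prescribe $n^{2r/(2r+b)}\log n$ features when $r>1$. \citet{W26} covers heavy tails and, under an embedding condition, rougher targets. These results do not say how many features are needed when $r$ is unknown.

\paragraph{Our approach.}
We keep the multi-scale test of \citet{NM26b} for the stopping time and replace their test for $M$. The error caused by sampling features turns out to be controlled by one more smoothed residual, whose smoothing parameter lies \emph{below} the stopping time. This leads to three contributions.
\begin{itemize}
\item We prove an oracle inequality for every bounded feature map and every bounded target (Theorem~\ref{thm:main}). It gives the minimax rate with thresholds free of unknown parameters, covers misspecified targets, and replaces the factor $\log^4(1/\delta)$ by an additive term.
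\item We bound the selected number of features by $Cn^\gamma\log^2n$ (Theorem~\ref{thm:M}).
\item We show that $\gamma$ is the smallest possible exponent for adaptive procedures that sample features (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}).
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:setting} describes the model and the rule. Section~\ref{sec:main} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. The proofs are in Appendix~\ref{app:A}, and the inequalities they use are in Appendix~\ref{app:B}.

\paragraph{Notation.}
We equip $\mathbb R^n$ with $\langle v,w\rangle_n=n^{-1}\sum_iv_iw_i$, write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_x)$, and write $\preceq$ for the order of self-adjoint operators. For a positive trace class operator $A$ and $t>0$, set
\[
J_t(A)=(I+tA)^{-1},\qquad \cN_A(t)=\tr\bigl(tAJ_t(A)\bigr),\qquad P(A,v)=\|\one\{A\le1\}v\|^2 .
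\]
The function $\cN_A(t)$ is nondecreasing, and $\cN_A(t)/t$ is nonincreasing and at most $\tr A$.

\section{Mathematical Framework}\label{sec:setting}

The data are $n$ independent copies $(x_i,y_i)$ of a pair with $x\sim\rho_x$ and $y=g^*(x)+\epsilon$. In vector form, $Y=\bg+\boldsymbol\epsilon$ with $\bg=(g^*(x_i))_{i\le n}$.

\subsection{Kernel Methods, Random Features and Regularization}

\begin{assumption}[Kernel]\label{ass:kernel}
The kernel is $\mathsf K(x,x')=\int\langle\varphi(x,\omega),\varphi(x',\omega)\rangle\,d\pi(\omega)$, where $\pi$ is a probability measure and $\varphi$ is a measurable map into the unit ball of $\mathbb R^p$. Its reproducing kernel Hilbert space $\cH$ is separable.
\end{assumption}

Any other known bound on $\varphi$ reduces to this case by rescaling. Let $\cS:\cH\to L^2(\rho_x)$ be the inclusion and $\hS:\cH\to\mathbb R^n$ the evaluation at the design. We write
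\[
\cL=\cS\cS^*,\qquad\Sigma=\cS^*\cS,\qquad K=\hS\hS^*,\qquad\hSig=\hS^*\hS,\qquad\cN=\cN_\cL=\cN_\Sigma .
\]
Draw $\omega_1,\omega_2,\dots$ from $\pi$, independently of each other and of the data. Put $\Phi_m(x)=m^{-1/2}(\varphi(x,\omega_j))_{j\le m}$, let $K_m$ be the matrix with entries $n^{-1}\langle\Phi_m(x_i),\Phi_m(x_{i'})\rangle$, and let $\cN_m=\cN_{K_m}$.

\begin{definition}[Regularization function]
Functions $\phi_t:[0,1]\to\mathbb R$, $t\in\mathbb N$, with residuals $r_t(x)=1-x\phi_t(x)$, form a regularization of qualification $\nu\ge1$ if there are $E,c_\nu\ge1$ with
\begin{equation}\label{eq:filter}
|\phi_t(x)|\le\frac{Et}{1+tx},\qquad|r_t(x)|\le\frac E{(1+tx)^{1/2}},\qquad|r_t(x)|\le\frac{c_\nu}{(1+tx)^\nu}.
\end{equation}
\end{definition}

We fix such a family. Tikhonov regularization has $\nu=1$. Gradient descent with unit step has $E=2$ and every qualification. All families of qualification at least one in \citet{NM26b} are included, and we do not need monotonicity in $t$. The estimator is
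\[
f_t^m(x)=\frac1n\sum_{i=1}^n\bigl(\phi_t(K_m)Y\bigr)_i\,\langle\Phi_m(x_i),\Phi_m(x)\rangle ,
\]
and its vector of residuals is $r_t(K_m)Y$.

\subsection{Stopping Rule Motivation}

\textbf{Choosing the time.}
Let $L_T^m=(I-J_T(K_m))^{1/2}$. For noise of level $\sigma$, the quantity $\|L^m_T\boldsymbol\epsilon\|_n^2$ is of order $\sigma^2\cN_m(T)/n$. Following \citet{NM26b}, we stop at the first $t$ for which the smoothed residual is of this order at all levels $T\ge t$.

\medskip\noindent\textbf{Choosing the number of features.}
We show in Proposition~\ref{prop:perturb} that replacing $K$ by $K_m$ adds to the squared bias at time $t$ a term that is, up to logarithms, at most
\[
\frac{tD}m\,\bigl\|L^m_{t/D}J_t(K_m)\bg\bigr\|_n^2,\qquad D\approx\cN_m(t).
\]
For smooth targets this is much smaller than $1/m$. It becomes observable when $\bg$ is replaced by $Y$, and the noise then contributes only about $t/m$ times the variance. We double $m$ until this statistic falls below the variance $\sigma^2D/n$.

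\medskip\noindent\textbf{Guarding against unseen features.}
Features of total probability well below $1/m$ are unlikely to occur among the first $m$ draws, yet they may carry part of the target. We therefore start from a minimal number of features, determined by the least smoothness $r_0\in[0,1/2]$ to which the rule should adapt. Define
\[
\Psi(t,d)=\max\bigl\{t^{2r_0}(1+d),\ t\log\bigl(e(1+d)/\delta\bigr)\bigr\},
\]
where the first entry is omitted if $r_0=0$. The well-specified case is $r_0=1/2$. The horizon $\hT$ below is then a version of the emergency stop of \citet{CW21}.

\begin{algorithm}[H]
\caption{Adaptive choice of the stopping time and the number of features}\label{alg}
\textbf{Input:} $\sigma$, $E$, $\delta$, $r_0$. Put $\bar n=2^{\lceil\log_2n\rceil}$, $\cT=\{1,2,4,\dots,\bar n\}$ and $\ell=\lceil2^{26}\log(8n^2/\delta)\rceil$.

\smallskip
\textbf{Set} $\hT=\min\{t\in\cT:\Psi(t,\cN_{\ell t}(t))\ge n\}$ and
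\[
u=\log\bigl(e(1+\cN_{\ell\hT}(\hT))/\delta\bigr),\qquad D_m(t)=\cN_m(t)+u,\qquad V_m(t)=\sigma^2D_m(t)/n .
\]
\textbf{For} $h=\hT,2\hT,\dots,\bar n$, with $m=\ell h$, \textbf{do:}

\smallskip
\quad\textbf{Set} $\tau_m$ to the smallest $t\in\cT$ with $t<\hT$ and
\begin{equation}\label{eq:timetest}
\|L_T^m\,r_t(K_m)Y\|_n^2\le25E^2\,V_m(T)\qquad\text{for all }T\in\cT\cap[t,\hT],
\end{equation}
\quad or to $\hT$ if there is no such $t$.

\smallskip
\quad\textbf{Break if} $h=\bar n$ or
\begin{equation}\label{eq:widthtest}
\bigl\|L^m_{\tau_m/D_m(\tau_m)}\,J_{\tau_m}(K_m)Y\bigr\|_n^2\le\frac{h}{\tau_m}\cdot\frac{\sigma^2}n .
\end{equation}
\textbf{Return} $M=m$, $\tau=\tau_M$ and $f_\tau^M$.
\end{algorithm}

The algorithm touches only the first $M$ features. All its statistics follow from singular value decompositions of the feature matrices, which cost $O(np^2M^2)$ operations in total. The numerical constant in $\ell$ is the one our proof gives. We have not optimized it and do not propose it for practical use.

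\section{Main Results}\label{sec:main}

\subsection{Assumptions and Error Bounds}

\begin{assumption}[Data Distribution]\label{ass:noise}
The function $g^*$ is bounded, and $\E[e^{s\epsilon}\mid x]\le e^{\sigma^2s^2/2}$ for all $s\in\mathbb R$, with a known $\sigma>0$.
\end{assumption}

Thus $\sigma$ need only be an upper bound, and the variance may depend on $x$. The assumptions of \citet{NM26b} imply Assumption~\ref{ass:noise}, with $\sigma$ a constant multiple of their sub-Gaussian parameter.

Our benchmark involves only the exact kernel. Define
\[
\cB_\nu(t)=\|J_t(\cL)^\nu g^*\|_\rho^2,\qquad u_n=\log\frac{e(1+\cN(n))}\delta,\qquad\lambda_n=\frac{u_n}n,
\]
\[
\Delta_n=\min_{f\in\cH}\bigl\{\|g^*-\cS f\|_\rho^2+\lambda_n\|f\|_\cH^2\bigr\}+\lambda_n\bigl(\sigma^2+\|g^*\|_\infty^2\bigr).
\]
The minimum equals $\cB_{1/2}(1/\lambda_n)$, and $\Delta_n=O(\lambda_n)$ if $g^*\in\cH$. Let $T_n$ be the solution of $\Psi(t,\cN(t))=n$.

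\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:noise} hold, let $\delta\in(0,1)$, and let $n\ge2+\log(1/\delta)$. With probability at least $1-4\delta$, the output of Algorithm~\ref{alg} satisfies
\[
\|g^*-f_\tau^M\|_\rho^2\le C\Bigl(\inf_{0<t\le T_n}\Bigl\{\cB_\nu(t)+\frac{\sigma^2\cN(t)}n\Bigr\}+\Delta_n\Bigr),
\]
where $C$ depends only on $E,\nu,c_\nu,r_0$. If $r_0=0$, the infimum may be taken over all $t>0$.
\end{theorem}

To derive rates, call a \emph{problem} a feature representation together with a data distribution that satisfy the two assumptions.

\begin{definition}[Source Condition and Effective Dimension]
Let $r>0$, $b\in[0,1]$ and $R\ge1$. The class $\cP(r,b,R)$ consists of the problems with $\|g^*\|_\infty\le R$ and
\[
\cN(t)\le Rt^b,\qquad P(t\cL,g^*)\le R^2t^{-2r}\qquad(t\ge1).
\]
Its subclass $\cP_{\rm src}(r,b,R)$ is defined by the source condition $g^*=\cL^rv$ with $\|v\|_\rho\le R$, which implies the bound on $P$. Its subclass $\cP_=(r,b,R)$ of problems of \emph{exact order} is defined by
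\[
\cN(t)\ge t^b/R,\qquad P(t\cL,g^*)\ge t^{-2r}/R^2\qquad(t\ge1).
\]
\end{definition}

\begin{corollary}\label{cor:rates}
Let $r_0\le r\le\nu$, and suppose that $r\ge1/2$ or $2r+b>1$. On $\cP_{\rm src}(r,b,R)$, for $n\ge2+\log(1/\delta)$ and with probability at least $1-4\delta$,
\[
\|g^*-f_\tau^M\|_\rho^2\le C\Bigl(n^{-\frac{2r}{2r+b}}+\Bigl(\frac{\log(1/\delta)}n\Bigr)^{2r\wedge1}\Bigr),
\]
with $C$ independent of $n$ and $\delta$. If moreover $r<\nu$ and $b>0$, then for fixed $\delta$ the bound $Cn^{-2r/(2r+b)}$ holds with this probability on all of $\cP(r,b,R)$.
\end{corollary}

\subsection{The Selected Number of Features}

Set
\begin{equation}\label{eq:gamma}
\theta=\max\{1,\ 1+b(2r-1),\ 2r+b-1\},\qquad\gamma=\max\Bigl\{\frac1{2r_0+b},\ \frac\theta{2r+b}\Bigr\}.
\end{equation}
The three entries of $\theta$ are the largest for $r\le1/2$, for $1/2\le r\le1$ and for $r\ge1$, respectively.

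\begin{theorem}\label{thm:M}
Let $0<b<1$, $r\ge r_0$ and $2r+b>1$, and fix $\delta\in(0,1)$. There are $C$ and $n_0$ such that, for all $n\ge n_0$ and every problem in $\cP_=(r,b,R)$, with probability at least $1-4\delta$,
\[
M\le Cn^\gamma\log^2n .
\]
\end{theorem}

\paragraph{Discussion.}
The rate in Corollary~\ref{cor:rates} is minimax optimal \citep{CD07,BM18,ZLL24}. With $r_0=1/2$, the corollary covers the range of the main theorem of \citet{NM26b}, and the rule uses none of $r,b,R,\nu$. Gradient descent therefore adapts to all $r\ge1/2$ with a single set of thresholds. With $r_0=0$ it also adapts to the whole range $2r+b>1$.

For $r_0=1/2$ we have $\gamma<2r/(2r+b)$ whenever $r>1/2$ and $0<b<1$. For example, when $b=1/2$ the exponent of $M$ drops from $4/5$ to $2/3$ at $r=1$, and from $6/7$ to $5/7$ at $r=3/2$.

The two-sided conditions defining $\cP_=$ resemble the self-similarity conditions of \citet{GN10}. They play no role in the error bounds. Some such condition is needed to bound $M$, because $\cP(r,b,R)$ contains problems with larger $r$ and smaller $b$. By the next section, their faster rates can require more features.

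\section{Optimality of the Number of Features}\label{sec:lower}

A \emph{sampling procedure} receives the data and then the functions $\varphi(\cdot,\omega_1),\varphi(\cdot,\omega_2),\dots$ one at a time. It stops after $M$ of them, based on what it has seen, and returns any function in $L^2(\rho_x)$. It may be randomized and may know $\rho_x$, $\sigma$ and the parameters of the classes below. It has no other access to the kernel. Algorithm~\ref{alg} and the algorithm of \citet{NM26b} are of this kind.

We call a procedure \emph{rate optimal} on a class with parameters $(r,b)$ if, for some $C$, all large $n$ and every problem in the class, its squared error is at most $Cn^{-2r/(2r+b)}$ with probability at least $9/10$.

\begin{theorem}\label{thm:lower}
Let $0<b<1$.
\begin{enumerate}
\item[(a)] Let $0<r_0\le1/2$, and let a sampling procedure be rate optimal on $\cP_{\rm src}(r_0,b,3R)$. Take any problem in $\cP_{\rm src}(r_0,b,R)$ with nonatomic $\rho_x$ and with noise independent of $x$. Suppose that the noise is uniform on $[-\sigma,\sigma]$, or that it is $N(0,\sigma^2)$ and $2r_0>b$. Then on this problem, for some $c>0$ and all large $n$,
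\[
\PP\bigl(M\ge cn^{1/(2r_0+b)}\bigr)\ge4/5 .
\]
In the Gaussian case, rate optimality is needed only for $N(0,\sigma^2)$ noise.
\item[(b)] Let $r>1/2$ and $R\ge R_0(r,b)$, and let a sampling procedure be rate optimal on $\cP_=(r,b,R)$. Then for some $c>0$ and all large $n$, this class contains a problem with $N(0,\sigma^2)$ noise on which
\[
\PP\bigl(M\ge cn^{\theta/(2r+b)}\bigr)\ge1/5 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $0<b<1$, $r_0\le1/2$, $2r_0+b>1$ and $r>r_0$, and let $R$ be large enough. Algorithm~\ref{alg} with gradient descent and $\delta=1/40$ is rate optimal on both $\cP_{\rm src}(r_0,b,3R)$ and $\cP_=(r,b,R)$. On the second class it has $M\le Cn^\gamma\log^2n$ with probability at least $9/10$. Conversely, for every sampling procedure that is rate optimal on both classes, there is $c>0$ such that, for all large $n$, $\PP(M\ge cn^\gamma)\ge1/5$ on some problem of the second class.
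\end{corollary}

\paragraph{Discussion.}
Part (a) holds problem by problem, however smooth the target and however favorable the features. Take $r_0=1/2$ and $1/2<r\le1$. If $r$ is known, $n^{\theta/(2r+b)}\log n$ features suffice \citep{RR17}. In this range,
\[
\frac1{1+b}>\frac\theta{2r+b}\quad\Longleftrightarrow\quad b<\frac{\sqrt5-1}2 .
\]
Below this capacity, adaptation costs a power of $n$ in the number of features, even for Gaussian noise of known variance. At and above it, adaptation leaves the exponent unchanged.

\section*{Conclusion}

One additional smoothed residual suffices to choose the number of random features. The resulting rule matches the bias--variance bound of the exact kernel, and its number of features is optimal up to a factor $\log^2n$. Several questions are left open.
\begin{itemize}
\item \textbf{Neural networks.} Bounded tangent features satisfy Assumption~\ref{ass:kernel} after rescaling, so our results apply to linearized networks. We do not prove that the linearization is accurate at the smaller widths selected here.
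\item \textbf{Other access to the kernel.} The lower bounds concern sampled features. A method that also uses a formula for the kernel may need fewer.
\item \textbf{Harder problems.} We claim no optimality for $r<1/2$ with $2r+b\le1$, and we do not treat heavy-tailed noise.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Blanchard et~al.(2018)]{BHR18} G.~Blanchard, M.~Hoffmann and M.~Rei{\ss}. Early stopping for statistical inverse problems via truncated SVD estimation. \emph{Electron. J. Stat.} 12, 2018.
\bibitem[Blanchard and Math\'e(2012)]{BM12} G.~Blanchard and P.~Math\'e. Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. \emph{Inverse Problems} 28, 2012.
\bibitem[Blanchard et~al.(2019)]{BMM19} G.~Blanchard, P.~Math\'e and N.~M\"ucke. Lepskii principle in supervised learning. arXiv:1905.10764, 2019.
\bibitem[Blanchard and M\"ucke(2018)]{BM18} G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.} 18, 2018.
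\bibitem[Caponnetto and De~Vito(2007)]{CD07} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem[Caponnetto and Yao(2010)]{CY10} A.~Caponnetto and Y.~Yao. Cross-validation based adaptation for regularization operators in learning theory. \emph{Anal. Appl.} 8, 2010.
\bibitem[Celisse and Wahl(2021)]{CW21} A.~Celisse and M.~Wahl. Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem[Gin\'e and Nickl(2010)]{GN10} E.~Gin\'e and R.~Nickl. Confidence bands in density estimation. \emph{Ann. Statist.} 38, 2010.
\bibitem[Hsu et~al.(2012)]{HKZ12} D.~Hsu, S.~Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, 2012.
\bibitem[Ingster and Suslina(2003)]{IS03} Yu.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
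\bibitem[Nguyen and M\"ucke(2026a)]{NM26a} M.~Nguyen and N.~M\"ucke. Random features for operator-valued kernels: bridging kernel methods and neural operators. arXiv:2603.00971, 2026.
\bibitem[Nguyen and M\"ucke(2026b)]{NM26b} M.~Nguyen and N.~M\"ucke. A smoothed discrepancy principle for random feature methods and neural networks. arXiv:2609.21017, 2026.
\bibitem[Pinelis(1994)]{P94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem[Rudi and Rosasco(2017)]{RR17} A.~Rudi and L.~Rosasco. Generalization properties of learning with random features. \emph{NeurIPS}, 2017.
\bibitem[Tropp(2015)]{T15} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem[Tsybakov(2009)]{Ts09} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wang(2026)]{W26} C.~Wang. On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333, 2026.
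\bibitem[Wang et~al.(2026)]{WCW26} C.~Wang, Z.~Chen and Y.~Wang. Adaptive regularization for random features: a neighboring early-stopping rule with oracle-rate guarantees. arXiv:2608.25513, 2026.
\bibitem[Yao et~al.(2023)]{YEL23} J.~Yao, N.~B.~Erichson and M.~Lopes. Error estimation for random Fourier features. \emph{AISTATS}, 2023.
\bibitem[Zhang et~al.(2024)]{ZLL24} H.~Zhang, Y.~Li and Q.~Lin. On the optimality of misspecified spectral algorithms. \emph{J. Mach. Learn. Res.} 25, 2024.
\end{thebibliography}

\appendix
\section{Proofs of the Main Results}\label{app:A}

\paragraph{Notation.}
Unless stated otherwise, $C$, $c$, $\lesssim$ and $\asymp$ involve only $E,\nu,c_\nu,r_0$. Let $f_0$ be the minimizer in the definition of $\Delta_n$, and put
\[
\bar T=2^{-14}/\lambda_n,\qquad\hB_\nu(t)=\|J_t(K)^\nu\bg\|_n^2,\qquad d_t=1+\cN_K(t).
\]
For $d\ge1$, a positive operator $G$ and a vector $v$, define
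\[
q_d(z)=\frac z{1+z/d},\qquad w_d(z)=\frac{q_d(z)}{(1+z)^2},\qquad U_d(G,v)=\langle v,w_d(G)v\rangle .
\]
The function $w_d$ increases with $d$, and
\begin{equation}\label{eq:w}
w_{8d}\le8w_d,\qquad w_d(z/2)\le4w_d(z),\qquad w_d(z)\le\min\Bigl\{\frac z{1+z},\frac1{1+z},\frac14\Bigr\}.
\end{equation}
In this notation, the test \eqref{eq:widthtest} reads
\begin{equation}\label{eq:widthU}
\tau_m\,U_{D_m(\tau_m)}(\tau_mK_m,Y)\le h\,V_m(\tau_m).
\end{equation}

\subsection{Proof Organization and Error Decomposition}

Given the design, $K_m$ is an average of independent positive operators with trace at most one and mean $K$. Likewise $\hSig$ is such an average with mean $\Sigma$. Propositions~\ref{prop:close} and~\ref{prop:perturb} apply to both. We work on the following events, where closeness is meant as in Definition~\ref{def:close}.
\begin{itemize}
\item[(E1)] For all $t\le h$ in $\cT$, the matrices $K$ and $K_{\ell h}$ are $h$-close, and the conclusions of Proposition~\ref{prop:perturb} hold for $(G,\hG,v)=(tK,tK_{\ell h},\bg)$, with the constants of \eqref{eq:filter} and $\eta\le2^{-26}t/h$.
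\item[(E2)] The operators $\Sigma$ and $\hSig$ are $\bar T$-close, and $\|\bg-\hS f_0\|_n^2\lesssim\Delta_n$.
\item[(E3)] For all $T,h\in\cT$ with $h\ge\hT$, we have $\|L_T^{\ell h}\boldsymbol\epsilon\|_n^2\le16V_{\ell h}(T)$.
\item[(E4)] For at most three deterministic times $t\le\bar T$, chosen later, the conclusions of Proposition~\ref{prop:perturb} hold for $(t\Sigma,t\hSig,f_0)$, with $(\nu-\frac12,1,1)$ in place of $(\nu,E,c_\nu)$ and $\eta=5\lambda_nt$.
\end{itemize}
These hold together with probability at least $1-3\delta$. Indeed, $|\cT|\le n$, so with $\xi=\log(8n^2/\delta)$ the event (E1) fails with probability at most $70n(1+n)e^{-\ell/75}+8n^2e^{-\xi}\le1.1\delta$. For (E2), we use Proposition~\ref{prop:close}, and we apply Proposition~\ref{prop:conc}(b) with $\xi=5u_n$ to the variables $(g^*(x_i)-f_0(x_i))^2\le(\|g^*\|_\infty+\|f_0\|_\cH)^2$. The failure probability is below $0.1\delta$. Proposition~\ref{prop:noise} gives $\delta$ for (E3), and (E4) costs a further $24e^{-5u_n}\le0.2\delta$.

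By \eqref{eq:filter} and (E3), the empirical error satisfies
\begin{equation}\label{eq:decomp}
\|\bg-K_M\phi_\tau(K_M)Y\|_n\le\|r_\tau(K_M)\bg\|_n+4E\sqrt{V_M(\tau)} .
\end{equation}
Theorem~\ref{thm:emp} bounds these two terms, the approximation error and the estimation error. We then pass to the population norm. Section~\ref{sec:proofM} bounds $M$, and Section~\ref{sec:prooflower} proves the lower bounds.

We will use one more consequence of (E1) and (E2). Proposition~\ref{prop:horizon} gives $\hT\lesssim1/\lambda_n$. Hence, for $t\le\hT$,
\begin{equation}\label{eq:Kfun}
t\langle\bg,J_t(K)\bg\rangle_n=\min_{f\in\cH}\bigl\{t\|\bg-\hS f\|_n^2+\|f\|_\cH^2\bigr\}\lesssim\Delta_n/\lambda_n ,
\end{equation}
as we see by taking $f=f_0$.

\subsection{Proving the Main Result}

\begin{theorem}\label{thm:emp}
On (E1)--(E3), for every $0<t\le\hT$,
\[
V_M(\tau)+\|r_\tau(K_M)\bg\|_n^2\lesssim\hB_\nu(t)+V_M(t)+\Delta_n .
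\]
\end{theorem}

\begin{proof}
Rounding $t$ up to $\cT$ does not increase $\hB_\nu(t)$ and at most doubles $V_M(t)$. So let $t\in\cT$, and write $M=\ell h$.

\medskip\noindent\textbf{Bounding the feature error.}
We claim that for all $T\in\cT\cap[\tau,\hT]$,
\begin{equation}\label{eq:cert}
\frac Th\,U_{d_T}(TK,\bg)\le a_TV_M(T)+C\bigl(\hB_\nu(T)+\Delta_n\bigr),\qquad a_\tau=1600,\quad a_T\lesssim1 .
\end{equation}
If $h=\bar n$, then \eqref{eq:w} and \eqref{eq:Kfun} bound the left side by $C\Delta_n/(n\lambda_n)\le C\Delta_n$. Otherwise \eqref{eq:widthU} holds. We first extend it, with $D=D_M(T)$, to
\begin{equation}\label{eq:allT}
T\,U_D(TK_M,Y)\le\kappa_T\,h\,V_M(T),\qquad\kappa_\tau=1,\quad\kappa_T\lesssim1 .
\end{equation}
Let $T>\tau$. Then $\tau<\hT$, so \eqref{eq:timetest} holds at $\tau$. If $\tau x\le1/(2E)$, then $r_\tau(x)\ge1/2$, and so
\[
w_D(Tx)\le4r_\tau(x)^2\,\frac{Tx}{1+Tx}.
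\]
If $\tau x>1/(2E)$, we use $T/D\ge\tau/D_M(\tau)$ to get
\[
Tw_D(Tx)\le\frac1{x(1+\tau x/D_M(\tau))}\le(1+2E)^2\,\tau\,w_{D_M(\tau)}(\tau x).
\]
The left side of \eqref{eq:allT} is therefore at most $100E^2TV_M(T)+(1+2E)^2hV_M(\tau)$. Since $T\le h$, this proves \eqref{eq:allT}.

By \eqref{eq:w} and (E3), $U_D(TK_M,\boldsymbol\epsilon)\le16V_M(T)$. Hence $U_D(TK_M,\bg)\le(\sqrt{\kappa_T}+4)^2(h/T)V_M(T)$. Closeness gives $d_T\le8D$, so Proposition~\ref{prop:perturb}(c) and \eqref{eq:w} yield
\[
U_{d_T}(TK,\bg)\le U_{8D}(TK,\bg)\le64\,U_D(TK_M,\bg)+P(TK,\bg).
\]
As $P(TK,\bg)\le4^\nu\hB_\nu(T)$, we obtain \eqref{eq:cert}.

\medskip\noindent\textbf{Bounding the estimation error.}
If $\tau\le t$, then $V_M(\tau)\le V_M(t)$. Otherwise $s=\tau/2\ge t$ fails \eqref{eq:timetest} at some $T\ge s$. By (E3), the noise contributes at most $4E\sqrt{V_M(T)}$ to the norm in that test. Therefore $\|r_s(K_M)\bg\|_n>E\sqrt{V_M(s)}$, and Proposition~\ref{prop:perturb}(a) gives
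\[
E\sqrt{V_M(s)}<C\sqrt{\hB_\nu(s)}+40E\sqrt{\eta\,U_{d_s}(sK,\bg)},\qquad\eta\le2^{-26}s/h .
\]
By \eqref{eq:w}, $sU_{d_s}(sK,\bg)\le2\tau U_{d_\tau}(\tau K,\bg)$. With \eqref{eq:cert} and $V_M(\tau)\le2V_M(s)$, this shows
\[
\eta\,U_{d_s}(sK,\bg)\le2^{-26}\cdot6400\,V_M(s)+C\bigl(\hB_\nu(s)+\Delta_n\bigr).
\]
Because $40\cdot80\cdot2^{-13}<1/2$, the term with $V_M(s)$ can be absorbed on the left. In both cases,
\begin{equation}\label{eq:var}
V_M(\tau)\lesssim\hB_\nu(t)+V_M(t)+\Delta_n .
\end{equation}

\medskip\noindent\textbf{Bounding the approximation error.}
If $t\le\tau$, then Proposition~\ref{prop:perturb}(a) at time $\tau$ and \eqref{eq:cert} give $\|r_\tau(K_M)\bg\|_n^2\lesssim\hB_\nu(\tau)+V_M(\tau)+\Delta_n$, and we conclude by \eqref{eq:var}. If $t>\tau$, we split the spectrum of $K_M$ at $1/t$, as in \citet{NM26b}:
\[
\|r_\tau(K_M)\bg\|_n^2\le2\|L_t^Mr_\tau(K_M)\bg\|_n^2+E^2P(tK_M,\bg).
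\]
The first term is at most $162E^2V_M(t)$ by \eqref{eq:timetest} and (E3). For the second, apply Proposition~\ref{prop:perturb}(a) at time $t$ with $\psi=2^{-\nu}\one_{[0,1]}$, and then \eqref{eq:cert} with $T=t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t_\circ\le T_n$ attain the infimum up to $\Delta_n$, and put $\mathcal O=\cB_\nu(t_\circ)+\sigma^2\cN(t_\circ)/n+\Delta_n$. By Proposition~\ref{prop:horizon}, there is a constant $c\le1$ with $t:=ct_\circ\le\hT\wedge\bar T$. We use this time in (E4). Propositions~\ref{prop:design}(b) and~\ref{prop:horizon}, together with $\cB_\nu(t)\le c^{-2\nu}\cB_\nu(t_\circ)$, give $\hB_\nu(t)+V_M(t)\lesssim\mathcal O$. By Theorem~\ref{thm:emp} and \eqref{eq:decomp},
\begin{equation}\label{eq:empO}
V_M(\tau)+\|\bg-K_M\phi_\tau(K_M)Y\|_n^2\lesssim\mathcal O .
\end{equation}
We have $f_\tau^M=\langle\beta,\Phi_M(\cdot)\rangle$ with $|\beta|^2=\langle Y,K_M\phi_\tau(K_M)^2Y\rangle_n$. By \eqref{eq:filter}, closeness, \eqref{eq:Kfun} and (E3),
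\begin{equation}\label{eq:beta}
|\beta|^2\le2E^2\tau\bigl(\langle\bg,J_\tau(K_M)\bg\rangle_n+\|L_\tau^M\boldsymbol\epsilon\|_n^2\bigr)\lesssim\mathcal O/\lambda_n .
\end{equation}

To change the norm, we treat the target as one more feature. Let
\[
z_m(x)=2^{-1/2}\bigl(\Phi_m(x),\ g^*(x)/\|g^*\|_\infty\bigr),
\]
with last coordinate zero if $g^*=0$. Given the features, the matrices $z_m(x_i)z_m(x_i)^\top$ are independent with trace at most one. Their mean has effective dimension at most $1+\cN_{\cL_m}(s)$ at time $s$, where $\cL_m$ is the integral operator of $\langle\Phi_m(x),\Phi_m(x')\rangle$. The map $A\mapsto\cN_A(s)$ is concave, so $\E\cN_{\cL_m}(s)\le\cN(s)$. Take $s=c'/\lambda_n$ with $c'\le1$. By Proposition~\ref{prop:close}, the mean and the empirical mean are $s$-close except with probability $70(2+\cN(n))e^{-u_n/(75c')}$.

By Proposition~\ref{prop:horizon}, $M/\ell$ lies in the deterministic set $\{h\in\cT:h\ge ne^{-u_n-C}\}$, which has $O(u_n)$ elements. For a small constant $c'$, closeness thus holds for all of them with probability at least $1-\delta$. Since $f_\tau^M-g^*=\langle\sqrt2(\beta,-\|g^*\|_\infty),z_M(\cdot)\rangle$, we obtain from \eqref{eq:empO} and \eqref{eq:beta} that
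\[
\|f_\tau^M-g^*\|_\rho^2\le2\|\bg-K_M\phi_\tau(K_M)Y\|_n^2+\frac{|\beta|^2+\|g^*\|_\infty^2}{4s}\lesssim\mathcal O .
\]
Finally, if $r_0=0$, then $1/T_n\le\lambda_n$ and so $\cB_\nu(T_n)\le\cB_{1/2}(1/\lambda_n)\le\Delta_n$. As $\cN$ is nondecreasing, times beyond $T_n$ lower the infimum by at most $\Delta_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Here constants may also depend on $r,b,R,\sigma$. Let $t_*=n^{1/(2r+b)}$. The source condition and $\lambda_n\le2$ give $\cB_\nu(t)\le R^2t^{-2r}$ and $\Delta_n\lesssim\lambda_n^{2r\wedge1}$. We evaluate the infimum at $t_*\wedge T_n$. If the first entry of $\Psi$ equals $n$ at $T_n$, then $T_n\gtrsim n^{1/(2r_0+b)}\ge t_*$. Otherwise $1/T_n\le\lambda_n$. The squared error is therefore $\lesssim t_*^{-2r}+\lambda_n^{2r\wedge1}$.

Now $u_n\le C+b\log n+\log(1/\delta)$, and $((1+b\log n)/n)^{2r\wedge1}\lesssim t_*^{-2r}$. For $b=0$ the latter holds because $r\ge1/2$. For $b>0$ it holds because $2r/(2r+b)<2r\wedge1$. This proves the first claim.

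On $\cP(r,b,R)$, summation over dyadic blocks of the spectrum gives, for $t\ge1$,
\begin{equation}\label{eq:besov}
\cB_k(t)\lesssim t^{-2r}\quad(k>r),\qquad\cB_{1/2}(t)\lesssim t^{-(2r\wedge1)}\log(et).
\end{equation}
Hence $\Delta_n=o(t_*^{-2r})$ for fixed $\delta$ and $b>0$, and the same argument applies.
\end{proof}

\subsection{Upper Bound on $M$}\label{sec:proofM}

\begin{proof}[Proof of Theorem~\ref{thm:M}]
Constants may now depend on $r,b,R,\sigma,\delta$ as well, and $n$ is large. Let $t_*=n^{1/(2r+b)}$. We have $u_n\lesssim\log n$, and $\Delta_n=o(t_*^{-2r})$ by \eqref{eq:besov}. From $\Psi(t_*,\cN(t_*))\lesssim n$, the lower bound on $\cN$ and Proposition~\ref{prop:horizon},
\begin{equation}\label{eq:Trange}
t_*\lesssim\hT\asymp T_n\lesssim n^{1/(2r_0+b)} .
\end{equation}

\medskip\noindent\textbf{Bounding $U$.}
Let $1\le s\le\hT$ and $1\le d\lesssim s^b$, and put $\mu=s^{b-1}$. Then $sw_d(sx)\lesssim\min\{s,1/x,\mu/x^2\}$. The eigenvalues of $\cL$ in $[0,1/s]$ contribute $\lesssim s^{1-2r}$ to $sU_d(s\cL,g^*)$. A dyadic block $(x/2,x]$ with $1/s\le x\le1$ contributes $\lesssim\min\{x^{2r-1},\mu x^{2r-2}\}$. This is at most $s^{1-2r}$ for $r\le1/2$, at most $\mu^{2r-1}$ for $1/2\le r\le1$, and at most $\mu$ for $r\ge1$. In each case the bound equals $s^{\theta-2r}$. Proposition~\ref{prop:design}(a) now gives
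\begin{equation}\label{eq:Ubound}
sU_d(sK,\bg)\lesssim s^{\theta-2r}\log n+s\Delta_n .
\end{equation}

\medskip\noindent\textbf{Bounding $\tau_m$ from below.}
Fix an integer $k>r$. By \eqref{eq:besov} and the definition of $\cP_=$, we have $\cB_k(s)\asymp s^{-2r}$ for $s\ge1$. Choose a constant $c\le1$ with $ct_*\le\hT\wedge\bar T$. Let $a$ be a power of two, fixed below, and choose $t\in\cT$ with $ct_*/2<at\le ct_*$. We use the times $s\in\{t/a,t,at\}$ in (E4). Until $a$ is fixed, constants do not depend on it.

For these times, $\hB_k(s)\asymp s^{-2r}$ by Proposition~\ref{prop:design}(c). Let $m=\ell h$ with $h\ge\hT$. By Proposition~\ref{prop:perturb}(b) and \eqref{eq:Ubound},
\[
\|(J_s(K_m)^k-J_s(K)^k)\bg\|_n^2\lesssim\frac sh\bigl(\hB_k(s)+U_{d_s}(sK,\bg)\bigr)\lesssim\frac{t_*^\theta\log n}h\,s^{-2r}.
\]
Assume from now on that $h\ge C_1t_*^\theta\log n$ with $C_1$ large. Then $F(s):=\|J_s(K_m)^k\bg\|_n^2\asymp s^{-2r}$ at all three times.

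Suppose that $\tau_m\le t/(2Ea)$. Then \eqref{eq:timetest} holds at $\tau_m$ with $T=at$. We split $F(t)$ according to the eigenvalue $x$ of $K_m$.
\begin{itemize}
\item The part with $x\le1/(at)$ is at most $4^kF(at)$.
\item The part with $x\ge a/t$ is at most $(2/a)^{2k}F(t/a)$.
\item In between, $r_{\tau_m}(x)\ge1/2$ and $atx/(1+atx)\ge1/2$. By \eqref{eq:timetest} and (E3), this part is at most $8\|L_{at}^mr_{\tau_m}(K_m)\bg\|_n^2\lesssim V_m(at)\lesssim t_*^{-2r}\le(at)^{-2r}$.
\end{itemize}
Altogether $1\lesssim a^{-2r}+a^{2r-2k}$, which is false for a large constant $a$. We fix such an $a$. Then $\tau_m>t/(2Ea)\gtrsim t_*$, and consequently
\[
P(\tau_mK,\bg)\le(1+2E)^{2k}\hB_k(t/a)\lesssim t_*^{-2r}.
\]

\medskip\noindent\textbf{Verifying the exit test.}
Put $s=\tau_m$ and $D=D_m(s)$. By Proposition~\ref{prop:horizon}, $D\asymp s^b$ and $V_m(s)\asymp s^b/n\gtrsim t_*^{-2r}$. Using (E3), Proposition~\ref{prop:perturb}(c) and \eqref{eq:Ubound},
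\[
sU_D(sK_m,Y)\lesssim s\bigl(U_{8D}(sK,\bg)+P(sK,\bg)+V_m(s)\bigr)\lesssim\bigl(ns^{\theta-2r-b}\log n+s\bigr)V_m(s).
\]
Since $\theta\le2r+b$ and $t_*\lesssim s\le\hT$, the last bracket is $\lesssim t_*^\theta\log n+\hT$. So \eqref{eq:widthU} holds for every $h\in\cT$ with $h\ge C(t_*^\theta\log n+\hT)$. The loop ends no later than the first such $h$. If there is none, then $\bar n$ is below this threshold. The claim follows from \eqref{eq:Trange} and $\ell\lesssim\log n$.
\end{proof}

\subsection{Proving the Lower Bounds}\label{sec:prooflower}

Part (a) hides a rare feature behind a mixture of random signs, a standard device in nonparametric testing \citep{IS03}. Part (b) uses Assouad's method \citep{Ts09}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\varepsilon_n=n^{-2r_0/(2r_0+b)}$, and let $C\varepsilon_n$ be the error bound of the procedure. For large $n$, choose $\alpha=\sigma2^{-j}$, $j\ge1$, with $8C\varepsilon_n\le\alpha^2\le32C\varepsilon_n$. Put $\pi_0=\alpha^{1/r_0}\le1/2$ and $m=\lfloor1/(100\pi_0)\rfloor\asymp n^{1/(2r_0+b)}$.

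\medskip\noindent\textbf{The alternatives.}
Partition the input space into $n^3$ cells of equal mass. For a sign vector $\zeta$, let $\chi_\zeta$ equal $\zeta_i$ on the $i$th cell. The alternative $\zeta$ has target $g^*+\alpha\chi_\zeta$. Its feature is $(\chi_\zeta,0,\dots,0)$ with probability $\pi_0$, and is drawn as in the given problem otherwise. Gaussian noise is left unchanged. Uniform noise has the law of $\sigma\sum_{i\ge1}2^{-i}s_i$ with independent random signs $s_i$, and in the alternative we delete the term $i=j$. Assumption~\ref{ass:noise} holds in both cases.

The new operator is $\cL_\zeta=(1-\pi_0)\cL+\pi_0\chi_\zeta\otimes\chi_\zeta$, and its effective dimension is at most $\cN+1$. Since $2r_0\le1$, the L\"owner--Heinz inequality gives
\[
\cL^{2r_0}\preceq2\cL_\zeta^{2r_0},\qquad\alpha^2\chi_\zeta\otimes\chi_\zeta\preceq\cL_\zeta^{2r_0}.
\]
By Douglas' lemma, $BB^*\preceq c^2AA^*$ implies $B=AX$ with $\|X\|\le c$. Hence $g^*+\alpha\chi_\zeta=\cL_\zeta^{r_0}v$ with $\|v\|_\rho\le\sqrt2R+1$. Every alternative thus lies in $\cP_{\rm src}(r_0,b,3R)$.

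\medskip\noindent\textbf{The data do not reveal the alternative.}
Let $\zeta$ be uniformly distributed. With probability at least $1-1/n$ the $x_i$ lie in distinct cells, and then the $\chi_\zeta(x_i)$ are independent random signs. In the uniform case, the responses then have exactly their original conditional law. In the Gaussian case, the $\chi^2$-divergence from that law is $\cosh(\alpha^2/\sigma^2)^n-1\le e^{n\alpha^4/(2\sigma^4)}-1$. This tends to zero because $2r_0>b$. In both cases, the total variation distance between the laws of the data is $o(1)$.

\medskip\noindent\textbf{Stopping early causes an error.}
Run the procedure on the data of the random alternative, but with features from the given problem. Call the results $\tilde M$ and $\tilde f$. By the previous step, $\PP(\tilde M\le m)\ge p_n-o(1)$, where $p_n$ is the probability of $M\le m$ in the given problem.

Given the design, the signs on the at least $n^3-n$ empty cells are independent of $\tilde f$. A cell contributes at least $\alpha^2/n^3$ to the squared error if $\zeta_i$ times the mean of $\tilde f-g^*$ on it is nonpositive. Hence $\|\tilde f-g^*-\alpha\chi_\zeta\|_\rho^2\ge\alpha^2/4>C\varepsilon_n$ with probability $1-o(1)$.

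The first $m$ features of the alternative can be coupled to agree with those used here with probability at least $1-m\pi_0\ge0.99$. When they agree and $\tilde M\le m$, the true output is $\tilde f$. Rate optimality therefore gives $0.1\ge p_n-0.01-o(1)$, so $p_n\le1/5$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\rho_x$ be uniform on $[0,1]$, and let $e_0,e_1,\dots$ and $e_1',e_2',\dots$ be distinct Rademacher functions. In the \emph{background problem}, the feature is $e_j'$ with probability proportional to $j^{-1/b}$, with total mass $1/2$, and is zero otherwise. Its target is $g_0=\sum_{i\ge0}2^{-ir/b}e'_{2^i}$. This function is bounded, and $\cN(t)\asymp t^b$ and $P(t\cL,g_0)\asymp t^{-2r}$ for $t\ge1$.

\medskip\noindent\textbf{The hypercube.}
Let $t_*=n^{1/(2r+b)}$ and let $A$ be a large constant. Set
\[
N=\lceil At_*^b\rceil,\qquad\lambda=N^{-1/b},\qquad a=\begin{cases}\lambda N,&r<1,\\1/4,&r\ge1,\end{cases}\qquad\beta=\frac{\sigma a^{1-r}}{20\lambda\sqrt n}.
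\]
Then $1/(\lambda\beta^2)\asymp n\lambda a^{2r-2}\asymp t_*^\theta$, and $\beta^2\asymp t_*^{1-\theta}\to0$. For large $n$ we have $\beta\le1/2$ and $2\lambda\le\lambda N\le a\le1/4$.

For $\zeta\in\{\pm1\}^N$, we move mass $a$ away from the zero feature. The feature $(e_0\pm e_j)/2$ receives probability $\lambda(1\pm\beta\zeta_j)/2$ for $1\le j\le N$, and $e_0/2$ receives $a-\lambda N$. On the span of $e_0,\dots,e_N$, the operator $4\cL$ is then
\[
\begin{pmatrix}a&\lambda\beta\zeta^\top\\\lambda\beta\zeta&\lambda I\end{pmatrix}\preceq2\begin{pmatrix}a&0\\0&\lambda I\end{pmatrix}.
\]
This block adds at most $1+N(t\lambda)^b=1+t^b$ to $\cN(t)$. Its top eigenvalue $a'$ does not depend on $\zeta$. It lies in $[a,2a]$, because the trace is at most $2a$. A corresponding eigenfunction is
\[
v_\zeta=e_0+\frac{\lambda\beta}{a'-\lambda}\sum_{j=1}^N\zeta_je_j,\qquad\|v_\zeta\|_\infty\le2 .
\]
We take the target $g_0+a^rv_\zeta$ and $N(0,\sigma^2)$ noise. The new summand enters $P(t\cL,g^*)$ only if $t\le4/a'$, and then adds at most $4a^{2r}\le4(4/t)^{2r}$. All these problems thus lie in $\cP_=(r,b,R_0)$, with $R_0$ independent of $A$ and $n$. The coefficient of $e_j$ in the target is $\alpha\zeta_j$, where $\sigma/40\le\alpha\sqrt n\le\sigma/10$.

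\medskip\noindent\textbf{Testing the signs.}
Let $m=\lfloor1/(50\lambda\beta^2)\rfloor\asymp t_*^\theta$, and consider the joint law of the data and the first $m$ features. For sign vectors differing in one coordinate, the Kullback--Leibler divergence is
\[
\frac{2n\alpha^2}{\sigma^2}+m\lambda\beta\log\frac{1+\beta}{1-\beta}\le0.02+3m\lambda\beta^2\le0.08 .
\]
By Pinsker's inequality, the total variation distance is at most $1/5$.

Let $\tilde f$ be the output if $M\le m$, and zero otherwise. Let $Z$ count the $j$ with $\zeta_j\langle\tilde f,e_j\rangle\le0$. For uniformly distributed $\zeta$ we get $\E Z\ge\frac N2(1-\frac15)$. Since $Z\le N$, some $\zeta$ has $\PP(Z\ge N/10)\ge1/3$. On that event the squared error of $\tilde f$ is at least $\alpha^2N/10\ge A\sigma^2t_*^{-2r}/16000$. For large $A$ this exceeds the error bound of the procedure. Hence $\PP(M>m)\ge1/3-1/10>1/5$.
\end{proof}

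\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The upper bounds are Corollary~\ref{cor:rates} and Theorem~\ref{thm:M}. For the converse, take the background problem with uniform noise. Since $r>r_0$, it belongs to both $\cP_=(r,b,R)$ and $\cP_{\rm src}(r_0,b,R)$ for large $R$. Theorem~\ref{thm:lower}(a) then gives the exponent $1/(2r_0+b)$. The exponent $\theta/(2r+b)$ can be larger only if $r>1/2$, and then Theorem~\ref{thm:lower}(b) applies.
\end{proof}

\section{Technical Inequalities}\label{app:B}

\subsection{Operator Inequalities}

Let $A_1,\dots,A_m$ be independent and identically distributed positive operators of trace at most one on a separable Hilbert space. Write $A=\E A_1$ and $\hA=m^{-1}\sum_jA_j$.

\begin{definition}\label{def:close}
The operators $A$ and $\hA$ are \emph{$t$-close} if, for all $0<s\le t$,
\[
sA\preceq2s\hA+\tfrac18I,\qquad s\hA\preceq2sA+\tfrac18I,\qquad\frac18\le\frac{1+\cN_{\hA}(s)}{1+\cN_A(s)}\le8 .
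\]
\end{definition}

The first two relations imply $\frac12J_s(A)\preceq J_s(\hA)\preceq2J_s(A)$. Bounds like the next one are standard; see for instance \citet{RR17}.

\begin{proposition}\label{prop:close}
The operators $A$ and $\hA$ are $t$-close with probability at least $1-70(1+\cN_A(t))e^{-m/(75t)}$.
\end{proposition}

\begin{proof}
We may assume $m\ge48t$, since the bound is trivial otherwise. Let $s=8t$ and $Z_j=sJ_s(A)^{1/2}A_jJ_s(A)^{1/2}$. Then $0\preceq Z_j\preceq sI$ and $\E Z_j^2\preceq s\,\E Z_j$, while $\|\E Z_j\|\le1$ and $\tr\E Z_j\le8\cN_A(t)$. Apply Proposition~\ref{prop:conc}(a) with $v=ms$ and $y=m/2$. Except with probability $64(1+\cN_A(t))e^{-3m/(224t)}$, we get $\pm s(\hA-A)\preceq\frac12(I+sA)$. This gives the first two relations.

Next let $s=2^{-i}t$, $i\ge0$. The variables $\tr(sA_jJ_s(A))$ lie in $[0,s]$ and have mean $\cN_A(s)$. By Proposition~\ref{prop:conc}(b), their average is within $(1+\cN_A(s))/2$ of the mean except with probability $2e^{-3m/(28s)}$. These probabilities sum to at most $4e^{-m/(75t)}$. By the first two relations, $\cN_{\hA}(s)=\tr(s\hA J_s(\hA))$ is within a factor two of this average. The ratio in Definition~\ref{def:close} thus lies in $[1/4,3]$ for these $s$. Intermediate values of $s$ cost at most another factor two.
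\end{proof}

The following proposition is the main tool. The constant $40E$ in (a) does not depend on $\nu$, which is why one set of thresholds serves all smoothness levels. Part (c) makes the feature error observable. The two variance bounds in the proof are those that \citet{RR17} interpolate under a source condition. We combine them along the spectrum instead.

\begin{proposition}\label{prop:perturb}
Fix a vector $v$ and numbers $t>0$, $\xi\ge1$, $\nu\ge1/2$ and $E,c_\nu\ge1$. Suppose that $\eta:=\xi t/m\le2^{-11}$. Put $G=tA$, $\hG=t\hA$, $J=J_t(A)$ and $\hJ=J_t(\hA)$. Outside an event of probability at most $8e^{-\xi}$, if $A$ and $\hA$ are $t$-close, then the following hold for all $d\ge1+\cN_A(t)$. Here $U=U_d(G,v)$, $\widehat U=U_d(\hG,v)$ and $P=P(G,v)$.
\begin{enumerate}
\item[(a)] For every function $\psi$ with $|\psi(z)|\le\min\{E(1+z)^{-1/2},c_\nu(1+z)^{-\nu}\}$ on $[0,t]$,
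\[
\|\psi(\hG)v\|\le C\|J^\nu v\|+40E\sqrt{\eta U},\qquad C=C(\nu,E,c_\nu).
\]
\item[(b)] For every integer $k\ge1$, $\ \|(I+\hG)^{1/2}(\hJ^k-J^k)v\|^2\le32k^4\eta\,(P+3U)$.
\item[(c)] $U\le8\widehat U+P$ and $\widehat U\le5U+P$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $q=q_d$, $G_1=tA_1$ and $d_0=1+\cN_A(t)$. For a fixed vector $y$,
\[
\|J^{1/2}G_1y\|^2\le\tr(JG_1)\,\langle y,G_1y\rangle .
\]
The first factor is at most $t$ and has mean $\cN_A(t)$. The second is at most $t\|y\|^2$ and has mean $\langle y,Gy\rangle$. So the expectation is bounded both by $t\langle y,Gy\rangle$ and by $td_0\|y\|^2$. We use the first bound for $\one\{G\le d_0\}y$ and the second for the rest of $y$. As $z\wedge d_0\le2q_{d_0}(z)$, this gives
\[
\E\|J^{1/2}G_1y\|^2\le4t\langle y,q_{d_0}(G)y\rangle,\qquad\|J^{1/2}G_1y\|\le t\|y\|.
\]
Let $i\ge1$ be an integer. By Proposition~\ref{prop:conc}(b), except with probability $2e^{-i\xi}$,
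\[
\|J^{1/2}(\hG-G)y\|\le\sqrt{8i\eta}\,\|q_{d_0}(G)^{1/2}y\|+\tfrac43i\eta\|y\| .
\]
Under closeness, and for all $d\ge d_0$, this implies
\begin{equation}\label{eq:vec}
\|\hJ^{1/2}(\hG-G)y\|^2\le32\,i^2\eta\,\langle y,(I+q(G))y\rangle .
\end{equation}
Choose $a\ge1$ with $c_\nu\sum_{i\ge2}ia^{1-i}\le E$, and put $v_+=\one\{G>a\}v$. For every $i\ge1$, we require \eqref{eq:vec} for $y=G^{-i}v_+$ and for $y=J^iv$. The total failure probability is at most $8e^{-\xi}$. We will use that $q(z)\ge1/2$ for $z\ge1$, which gives in particular
\begin{equation}\label{eq:Jv}
\|Jv\|^2\le P+2U .
\end{equation}

(a) First, $\|\psi(\hG)(v-v_+)\|\le E(1+a)^\nu\|J^\nu v\|$. Let $k=\lfloor\nu+1/2\rfloor$ and consider the telescoping identity
\[
v_+=\hG^kG^{-k}v_++\sum_{i=1}^k\hG^{i-1}(G-\hG)G^{-i}v_+ .
\]
Since $|2(k-\nu)|\le1$, the L\"owner--Heinz inequality gives $(I+\hG)^{2(k-\nu)}\preceq2(I+G)^{2(k-\nu)}$. Therefore
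\[
\|\psi(\hG)\hG^kG^{-k}v_+\|\le\sqrt2\,c_\nu\|(I+G)^{k-\nu}G^{-k}v_+\|\le2^{k+1}c_\nu\|J^\nu v\| .
\]
For $i\le k$ we have $|\psi(z)|z^{i-1}\le b_i(1+z)^{-1/2}$, where $b_1=E$ and $b_i=c_\nu$ for $i\ge2$. For $z>a$ we have $(1+q(z))z^{-2i}\le12a^{2-2i}w_d(z)$. By \eqref{eq:vec}, the image of the $i$th summand under $\psi(\hG)$ has norm at most $20\,ib_ia^{1-i}\sqrt{\eta U}$. By the choice of $a$, these bounds sum to at most $40E\sqrt{\eta U}$.

(b) We have $\hJ^k-J^k=\sum_{i=1}^k\hJ^{k-i+1}(G-\hG)J^i$. By \eqref{eq:Jv}, $\langle J^iv,(I+q(G))J^iv\rangle\le P+3U$. Now apply \eqref{eq:vec} to each summand.

(c) Since $q(z)\le1+z$, part (b) gives $\|q(\hG)^{1/2}(\hJ-J)v\|^2\le(P+3U)/64$. The function $q(z)=d-d^2/(d+z)$ is operator monotone, and $q(2z+\frac18)\le2q(z)+\frac18$. Closeness therefore gives $q(G)\preceq2q(\hG)+\frac18I$, and the same with $G$ and $\hG$ exchanged. With \eqref{eq:Jv},
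\begin{align*}
U&\le2\|q(\hG)^{1/2}Jv\|^2+\frac{P+2U}8\le4\widehat U+\frac{P+3U}{16}+\frac{P+2U}8,\\
\widehat U&\le2\|q(\hG)^{1/2}Jv\|^2+\frac{P+3U}{32}\le4U+\frac{P+2U}4+\frac{P+3U}{32}.
\end{align*}
Both claims follow by rearranging.
\end{proof}

\subsection{Effective Dimension Bounds}

\begin{proposition}\label{prop:horizon}
Let $n\ge2+\log(1/\delta)$. We always have $1\le T_n\le n\wedge(2/\lambda_n)$ and $\hT\ge ne^{-u}$. On (E1) and (E2), we also have $\hT\asymp T_n$, $u\le u_n+C$ and
\[
1+\cN_{\ell h}(t)\asymp1+\cN_K(t)\asymp1+\cN(t)\qquad(0<t\le\hT\le h\in\cT).
\]
\end{proposition}

\begin{proof}
The function $\Psi(t,\cN(t))$ is continuous and strictly increasing. It is at most $n$ at $t=1$ and at least $n$ at $t=n$, so $1\le T_n\le n$. From $1+\cN(n)\le(n/T_n)(1+\cN(T_n))$ we get $T_nu_n\le n+T_n\log(n/T_n)\le2n$. The time $\hT$ exists because $\Psi(\bar n,\cdot)\ge n$, and $n\le\Psi(\hT,\cN_{\ell\hT}(\hT))\le\hT e^u$.

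We have $\cN_K=\cN_{\hSig}$. By (E2) and the monotonicity of $\cN_A(t)$ and $\cN_A(t)/t$, the numbers $1+\cN_K(t)$ and $1+\cN(t)$ agree up to a factor $8\max\{1,t/\bar T\}$ for every $t>0$. By (E1), $1+\cN_{\ell h}(t)$ and $1+\cN_K(t)$ agree up to a factor $8$ for $t\le h$. Since $T_n\le2^{15}\bar T$,
\[
\Psi(t,\cN_{\ell h}(t))\asymp\Psi(t,\cN(t))\qquad(t\le h\wedge T_n).
\]
Moreover, $\Psi(at,d)\ge a^\kappa\Psi(t,d)$ for $a\ge1$, where $\kappa=2r_0$ if $r_0>0$ and $\kappa=1$ otherwise.

If $\hT\le T_n$, then $n\lesssim\Psi(\hT,\cN(\hT))\le(\hT/T_n)^\kappa n$. If $h=\hT/2\ge T_n$, then the minimality of $\hT$ gives
\[
n>\Psi(h,\cN_{\ell h}(h))\ge(h/T_n)^\kappa\,\Psi(T_n,\cN_{\ell h}(T_n))\gtrsim(h/T_n)^\kappa n .
\]
Hence $\hT\asymp T_n\lesssim\bar T$. The comparison of the effective dimensions up to $\hT$ follows. As $\hT\le2n$, so does $u\le u_n+C$.
\end{proof}

\subsection{Empirical and Population Bias}

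\begin{proposition}\label{prop:design}
On (E1), (E2) and (E4), the following hold.
\begin{enumerate}
\item[(a)] For all $0<t\le\hT$ and $d\ge1$, $\ U_d(tK,\bg)\lesssim U_d(t\cL,g^*)+P(t\cL,g^*)+\Delta_n$.
\item[(b)] For each time $t$ in (E4), $\ \hB_\nu(t)\lesssim\cB_\nu(t)+\Delta_n$.
\item[(c)] For each such $t$ and each integer $k\ge1$, $\ \hB_k(t)+\Delta_n\asymp\cB_k(t)+\Delta_n$, with constants depending on $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a bounded function $\psi$ and $f\in\cH$, we have $\|\psi(K)\hS f\|_n=\|\hSig^{1/2}\psi(\hSig)f\|_\cH$, and likewise for $\cL,\cS,\Sigma$. Recall that $\|g^*-\cS f_0\|_\rho^2$, $\|\bg-\hS f_0\|_n^2$ and $\lambda_n\|f_0\|_\cH^2$ are all $\lesssim\Delta_n$. By closeness,
\begin{equation}\label{eq:norms}
\|\hS f\|_n^2+\Delta_n\asymp\|\cS f\|_\rho^2+\Delta_n\qquad\text{whenever }\|f\|_\cH\le\|f_0\|_\cH .
\end{equation}
Let $f_+=\one\{t\Sigma>1\}f_0$. Applying \eqref{eq:norms} to $f_0-f_+$ gives
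\begin{equation}\label{eq:fplus}
\|\bg-\hS f_+\|_n^2\lesssim P(t\cL,g^*)+\Delta_n\lesssim\cB_\nu(t)+\Delta_n .
\end{equation}

(a) We have $txw_d(tx)\le(1+tx/d)^{-1}$, and the reverse inequality holds up to a factor $4$ when $tx>1$. Since $t/d\lesssim\bar T$, closeness gives $J_{t/d}(\hSig)\preceq CJ_{t/d}(\Sigma)$. Hence
\[
U_d(tK,\hS f_+)\le\frac1t\langle f_+,J_{t/d}(\hSig)f_+\rangle\lesssim\frac1t\langle f_+,J_{t/d}(\Sigma)f_+\rangle\le4U_d(t\cL,\cS f_0)\lesssim U_d(t\cL,g^*)+\Delta_n .
\]
Combine this with \eqref{eq:fplus}.

(b) In (E4) we have $\eta/t=5\lambda_n$. The proof of Proposition~\ref{prop:perturb}(a) uses $v$ in \eqref{eq:vec} only through $\one\{G>a\}v$ with $a\ge1$. This vector is the same for $f_0$ and $f_+$, so on the same event part (a) holds for $f_+$ too. With $\psi(z)=(1+z)^{1/2-\nu}$,
\[
\|J_t(K)^\nu\hS f_+\|_n^2\le\frac1t\|J_t(\hSig)^{\nu-1/2}f_+\|_\cH^2\lesssim\frac1t\|J_t(\Sigma)^{\nu-1/2}f_+\|_\cH^2+\lambda_n\|f_0\|_\cH^2 .
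\]
Since $(1+tx)/t\le2x$ for $tx>1$, the first term on the right is at most $2\|J_t(\cL)^\nu\cS f_0\|_\rho^2\lesssim\cB_\nu(t)+\Delta_n$. Combine this with \eqref{eq:fplus}.

(c) By Proposition~\ref{prop:perturb}(b), $\|\hSig^{1/2}(J_t(\hSig)^k-J_t(\Sigma)^k)f_0\|_\cH^2\lesssim\lambda_n\|f_0\|_\cH^2$. Thus $\hB_k(t)+\Delta_n\asymp\|\hS J_t(\Sigma)^kf_0\|_n^2+\Delta_n$. Now apply \eqref{eq:norms} to $J_t(\Sigma)^kf_0$.
\end{proof}

\subsection{Concentration Inequalities}

\begin{proposition}[Known inequalities]\label{prop:conc}
\leavevmode
\begin{enumerate}
\item[(a)] \citep[Theorem 7.7.1]{T15} Let $X_j$ be independent centered self-adjoint operators with $\|X_j\|\le a$ and $\sum_j\E X_j^2\preceq W$, where $\|W\|\le v$. For $y\ge\sqrt v+a/3$,
\[
\PP\Bigl(\Bigl\|\sum_jX_j\Bigr\|>y\Bigr)\le8\Bigl(1+\frac{\tr W}v\Bigr)\exp\Bigl(-\frac{y^2/2}{v+ay/3}\Bigr).
\]
\item[(b)] \citep[Theorem 3.4]{P94} Let $X_j$ be independent centered vectors in a Hilbert space with $\|X_j\|\le a$ and $\sum_j\E\|X_j\|^2\le v$. Then $\PP(\|\sum_jX_j\|>y)\le2\exp(-\frac{y^2/2}{v+ay/3})$ for $y>0$. In particular, $\|\sum_jX_j\|\le\sqrt{2v\xi}+2a\xi/3$ with probability at least $1-2e^{-\xi}$.
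\item[(c)] \citep[Theorem 2.1]{HKZ12} Let $\boldsymbol\epsilon$ have independent coordinates with $\E e^{s\epsilon_i}\le e^{\sigma^2s^2/2}$ for all $s$, and let $0\preceq B\preceq I$. Then $\boldsymbol\epsilon^\top B\boldsymbol\epsilon\le\sigma^2(2\tr B+3\xi)$ with probability at least $1-e^{-\xi}$.
\end{enumerate}
\end{proposition}

The theorem cited in (a) concerns the largest eigenvalue of a matrix sum. The form above follows by applying it to $\pm X_j\oplus0$ with variance bound $W\oplus v$, and passing to the limit along finite-dimensional compressions.

\begin{proposition}\label{prop:noise}
The event (E3) has probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Condition on the design and the features, which fixes $\hT$ and $u$. Since $\hT\ge ne^{-u}$, at most $2+2u$ values of $h$ occur. Fix $m=\ell h$. For each integer $j\ge0$, let $T_j$ be the largest $T\in\cT$ with $\cN_m(T)\le j+1$. By Proposition~\ref{prop:conc}(c), except with probability $e^{-2u-j-1}$,
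\[
n\|L_{T_j}^m\boldsymbol\epsilon\|_n^2\le\sigma^2(5j+6u+5)\le16\sigma^2(j+u).
\]
The sum of these probabilities over $j$ and $h$ is at most $(2+2u)e^{-2u}\le2e^{-u}\le\delta$. Given $T\in\cT$, take $j=\lfloor\cN_m(T)\rfloor$. Then $T\le T_j$, and the claim follows because $\|L_T^m\boldsymbol\epsilon\|_n$ is nondecreasing in $T$.
\end{proof}

\end{document}
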